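# Optimally Adaptive Integration of Multivariate Lipschitz Functions: The Euclidean Exponent Depends on the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baran, Demaine and Katz integrate a univariate Lipschitz function to within $\epsilon$ using $O(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\log(1/\epsilon))$ samples, where ROPT is the cost of the best randomized algorithm for the instance at hand. They ask what happens in higher dimensions. We answer this question for functions that are Lipschitz in the Euclidean norm on convex bodies in $\mathbb R^d$. Up to logarithmic factors, the optimal exponent of ROPT is $2-\frac4{d(d+2)}$ for even $d$ and $2$ for odd $d\ge3$. One simple algorithm achieves these exponents on every convex body. They follow from a finer bound in terms of both ROPT and $\epsilon$. That bound is tight, up to logarithmic factors, over the whole range of these parameters on every planar convex body and on the three-dimensional cube.

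## 1 Introduction

Let $D\subset\mathbb R^d$ be a convex body, and let $f\colon D\to\mathbb R$ be 1-Lipschitz in the Euclidean norm. We want to find $\int_D f$ to within $\epsilon$ from few values of $f$. For randomized algorithms, the worst-case number of samples has order $\epsilon^{-2d/(d+2)}$ [5]. Functions whose slope is often close to 1 can be much easier.

**The Adaptive Framework.** We measure the difficulty of an instance as in [6].

**Definition 1** *An algorithm is* correct *if, on every 1-Lipschitz function, its error is at most $\epsilon$ with probability at least $2/3$. We write $\mathrm{ROPT}(f,\epsilon)$ for the infimum, over correct algorithms, of the expected number of samples taken on $f$.*

The aim is a single algorithm whose cost on each instance is bounded by a small power of ROPT. Throughout, implied constants depend only on $D$, and $\epsilon$ is small in terms of $D$. The notation $\tilde O$ also hides a power of $\log(1/\epsilon)$.

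**Related Work.** Baran, Demaine and Katz [6] proved that the optimal exponent for $d=1$ is $4/3$, and posed the case $d\ge2$ as an open problem. Later work gives instance-dependent bounds for univariate monotone functions [10] and for certified Lipschitz optimization [4, 15]. Kunsch and Rudolf [13] study the role of the confidence level in the worst case. None of these papers gives adaptive bounds for multivariate integration.

From [6] we take the plan of first locating the function and then running Monte Carlo, and the two basic ways of estimating ROPT. Sampling in proportion to the current error is familiar from $k$-means++ [3]. Cone-shaped alternatives are standard (see [15]), and lower bounds by random signs go back to Bakhvalov [5]. Our geometric lemmas are approximate relatives of facts about transport rays [9] and singularities of convex functions [1]. The hard instances on the cube use a known arrangement of focal conics from the theory of smectic liquid crystals [2, 7, 14].

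**Our Results.** For $d\ge2$, put
$$a=\lfloor d/2\rfloor,\quad b=d-1-a,\quad \alpha=\frac{2(d+1)^2}{(d+2)(d+b+1)},\quad \beta=\frac{2db}{(d+2)(d+b+1)},$$
$$\gamma_d=\alpha+\beta\,\frac{a+2}{a}=\begin{cases}2-\dfrac4{d(d+2)}&\text{for even }d,\\[4pt] 2&\text{for odd }d.\end{cases}$$
On every convex body, our algorithm uses $\tilde O(\mathrm{ROPT}^\alpha\epsilon^{-\beta})$ samples in expectation, and this is always $\tilde O(\mathrm{ROPT}^{\gamma_d})$ (Theorem 1). In every dimension there is a convex body on which no smaller exponent is possible (Theorem 2).

| $d$ | 1 (from [6]) | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| optimal exponent | $4/3$ | $3/2$ | $2$ | $11/6$ | $2$ | $23/12$ |

The two-parameter bound is $\tilde O(\mathrm{ROPT}^{3/2})$ for $d=2$ and $\tilde O(\mathrm{ROPT}^{32/25}\epsilon^{-6/25})$ for $d=3$. We match it at every level of difficulty on all planar convex bodies and on the cube in $\mathbb R^3$.

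Informally, parity enters as follows. The rays along which an easy function rises at unit speed form a family with $d-1$ parameters, and a tuned algorithm needs to check only their ends. Either the starting points or the finishing points must fill a set of dimension at least $(d-1)/2$. A quadratic saving requires both sets to have exactly this dimension.

## 2 Problem Basics

Problem LIPSCHITZ-INTEGRATION on $D$:

| | |
|---|---|
| **Given:** | $\epsilon>0$ and an oracle for $f\colon D\to\mathbb R$ |
| **Such that:** | $\lvert f(x)-f(y)\rvert\le\lvert x-y\rvert$ for all $x,y\in D$ |
| **Compute:** | a number within $\epsilon$ of $\int_D f$ |

Only samples are charged; other computation is free. By scaling we may assume that $D$ has diameter 1. Fix a ball $B(o,\rho)\subseteq D$. Segments and neighborhoods are taken inside $D$, and a point counts as a segment. Logarithms have base 2.

For $\delta\le1$, the $\delta$-neighborhood $J^\delta$ of a segment $J$ contains $(1-\delta/2)J+(\delta/2)B(o,\rho)$. Hence
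$$\operatorname{vol}(J^\delta)\asymp(|J|+\delta)\,\delta^{d-1}.\tag{1}$$
The *direction* of a vector $z$ is $z/|z|$. We often use that if $z=ru+O(W)$, with $u$ a unit vector and $r\ge0$, then $z$ has direction $u+O(W/\max(r,|z|))$.

**Definition 2** *The* slack *and the* excess *are the nonnegative quantities*
$$\sigma(y,x)=|x-y|-(f(x)-f(y)),\qquad e(y,x,z)=|x-y|+|z-x|-|z-y|.$$

Replacing $f$ by $-f$ swaps the arguments of $\sigma$.

**Proposition 1** *Let $m=\min(|x-y|,|z-x|)>0$. Let $v_1,v_2$ be the directions of $x-y$ and $z-x$, and let $\delta=\operatorname{dist}(x,[y,z])$. Then:*

*(1) $\sigma(y,x)+\sigma(x,z)=\sigma(y,z)+e(y,x,z)$.*

*(2) $m|v_1-v_2|^2/4\le e(y,x,z)\le m|v_1-v_2|^2$.*

*(3) $\delta^2/(2m)\le e(y,x,z)\le2\delta^2/m\le2\delta$.*

**Proof:** Part (1) is immediate. For (2), put $r_1=|x-y|$, $r_2=|z-x|$ and $r_3=|z-y|$. Then $e=r_1r_2|v_1-v_2|^2/(r_1+r_2+r_3)$, and the denominator lies between $\max(r_1,r_2)$ and $4\max(r_1,r_2)$.

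For (3), let $x'$ be the point of $[y,z]$ nearest to $x$. If $x'$ is an endpoint, then $m=\delta$ and $\delta\le e\le2\delta$. Otherwise $e=\delta^2/(r_1+|x'-y|)+\delta^2/(r_2+|x'-z|)$. □

In particular, slack satisfies the triangle inequality and is additive along a segment.

The *bump* of height $h$ at $x$ is $\varphi_{x,h}(z)=\max(0,h-\sigma(z,x))$. By its *support* we mean the set where it is positive. The function $f+\varphi_{x,h}=\max(f,\ f(x)+h-|\cdot-x|)$ is 1-Lipschitz.

**Proposition 2** *Let $0<h\le1$ and $\sigma(y,x)\le h/3$. Put $r=|x-y|$ and $w=\sqrt{h\max(h,r)}$. The integral of $\varphi_{x,h}$ over $[y,x]^w$ is $\gtrsim w^{d+1}$.*

**Proof:** If $r<h$, the bump is at least $h/3$ within distance $h/3$ of $x$. If $r\ge h$, consider $z$ within $w/6$ of the middle third of $[y,x]$. Proposition 1 gives $\sigma(z,x)\le\sigma(y,x)+e(y,z,x)\le2h/3$, so the bump is at least $h/3$ at $z$. In both cases, apply (1). □

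A finite set $S$ of samples determines the envelopes
$$HI(x)=\min_{y\in S}\bigl(f(y)+|x-y|\bigr),\qquad LO(x)=\max_{y\in S}\bigl(f(y)-|x-y|\bigr).$$
Thus $(HI-f)(x)=\min_{y\in S}\sigma(y,x)$ and $(f-LO)(x)=\min_{y\in S}\sigma(x,y)$. The *gap* is $G(S)=\int_D(HI-LO)$. From now on, $R=\mathrm{ROPT}(f,\epsilon)$.

The next proposition adapts Lemmas 1 and 5 of [6].

**Proposition 3** *(1) Suppose that $g_1,\dots,g_m$ are 1-Lipschitz, that $|\int g_i-\int f|>2\epsilon$, and that the sets $\{g_i\ne f\}$ are disjoint. Then $R\ge m/3$.*

*(2) For every $S$, we have $R\le|S|+\lceil2G(S)/\epsilon\rceil$.*

**Proof:** (1) A correct algorithm answers within $\epsilon$ of $\int f$ with probability at least $2/3$ on $f$, and at most $1/3$ on $g_i$. Its run on $f$ must therefore sample $\{g_i\ne f\}$ with probability at least $1/3$. Sum over $i$.

(2) On input $g$, sample $S$ and $\lceil2G/\epsilon\rceil$ independent points from the density $(HI-LO)/G$ computed for $f$. If all values agree with $f$, answer $\int f$. Otherwise integrate deterministically on a fine net. If $g=f$ on $S$, then $|g-f|\le HI-LO$. If also $|\int g-\int f|>\epsilon$, each random point exposes $g$ with probability at least $\epsilon/G$. So the error probability is at most $\exp(-2)$. □

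Apply part (1) to a constant shift of $f$, and part (2) to an $\epsilon^{1/(d+1)}$-net. This gives
$$1/3\le R\lesssim\epsilon^{-d/(d+1)}.\tag{2}$$

## 3 Tight Covers

We always write a named segment as $I=[s,t]$ with $f(s)\le f(t)$. Its direction $u_I$ is that of $t-s$, and is arbitrary if $s=t$.

**Definition 3** *The segment $I$ is* $W$-tight *if $|I|\,\sigma(s,t)\le W^2$. Let $N(W)$ be the least number of $W$-tight segments whose $W$-neighborhoods cover $D$.*

The product $|I|\sigma(s,t)$ is within a factor of two of the area looseness of [6]. We will compare both the algorithm and ROPT with $N(W)$.

For $0<w\le1$, put
$$H_w(x)=\min\Bigl\{w,\ \inf_{y\ne x}\max\bigl(3\sigma(y,x),\,w^2/|x-y|\bigr)\Bigr\}.$$
By Proposition 2, there is a constant $c_1>0$ such that
$$\int_D\varphi_{x,H_w(x)}\ge c_1w^{d+1}\quad\text{for all }x.\tag{3}$$

**Proposition 4** *If $I=[s,t]$ is $W$-tight and $0<w\le W\le1$, then*
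$$\int_{I^W}\bigl(\sigma(s,x)+\sigma(x,t)\bigr)dx\lesssim W^{d+1}\log\frac2W,\qquad \int_{I^W}H_w\lesssim wW^d\log\frac2W.$$

**Proof:** The points within $4W$ of an endpoint have volume $O(W^d)$. There the two integrands are at most $3W$ and $w$.

Sort the other points by their nearer endpoint, and by the dyadic range $[m,2m)$ of their distance to it, where $m\ge4W$. This gives $O(\log(2/W))$ pieces. A nonempty piece $T$ has $m\le|I|$ and volume $O(mW^{d-1})$. On $T$, Proposition 1 gives $\sigma(s,x)+\sigma(x,t)\le3W^2/m$. The first bound follows.

For the second, use polar coordinates $x=s+r\omega$. On $T$ we have $r\asymp r_0$, where $r_0$ is $m$ or $|I|$, and $\omega$ lies in a set of measure $O((W/r_0)^{d-1})$. Put $\delta=mw/W$ and $g_\omega(r)=\sigma(s,s+r\omega)$. The function $g_\omega$ is nonnegative and nondecreasing. Taking $y=x-\delta\omega$ gives
$$H_w(x)\le3\bigl(g_\omega(r)-g_\omega(r-\delta)\bigr)+w^2/\delta.$$
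For fixed $\omega$, the integral in $r$ of the difference telescopes, and is at most $\delta\cdot3W^2/m$. Therefore
$$\int_TH_w\lesssim W^{d-1}\,\delta W^2/m+mW^{d-1}\,w^2/\delta=2wW^d.\qquad\square$$

We next build a cover from segments that cannot be prolonged much. Fix $W\le1/2$ and put $\lambda=\log(2/W)$. "Tight" now means $W$-tight. The *size* of $I$ is $\|I\|=\max(|I|,W)$. Its *core* is the $W$-neighborhood of its middle third.

**Definition 4** *A tight segment $I$ is* stable *if every tight segment with an endpoint in the core of $I$ has length at most $2\|I\|$.*

For each $\ell=2^jW\le1$ with $j\ge0$, fix a maximal family $\mathcal M_\ell$ of stable segments with sizes in $[\ell,2\ell)$ and disjoint cores. By (1),
$$|\mathcal M_\ell|\lesssim1/(\ell W^{d-1}).\tag{4}$$
If $I$ is tight, $|I|\ge6W$, and $x$ is in its core, then $x-s$ and $t-x$ have direction $u_I+O(W/|I|)$. By Proposition 1, also
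$$|x-s|,\ |t-x|\ge|I|/6,\qquad\sigma(s,x)+\sigma(x,t)\le13W^2/|I|.\tag{5}$$

**Proposition 5** *There is a constant $C_1$ with $N(C_1\lambda W)\lesssim\lambda\sum_\ell|\mathcal M_\ell|$.*

**Proof:** Let $I=[s,t]$ and $J=[s',t']$ be tight, with $\|J\|\ge\|I\|/2$. Suppose that a point $x$ of the core of $I$ is an endpoint of $J$ or lies in the core of $J$. We claim that $|u_I-u_J|\lesssim W/\|I\|$.

We may assume $|I|\ge12W$. If $x\ne s'$, then (5) gives $e(s',x,t)\le\sigma(s',x)+\sigma(x,t)\lesssim W^2/|I|$. Both $|x-s'|$ and $|t-x|$ are $\gtrsim|I|$, so Proposition 1(2) proves the claim. If $x=s'$, use $e(s,x,t')$ instead.

Now attach a chain to each $x\in D$, starting from $I_0=\{x\}$. While $I_j$ is unstable, choose a tight $I_{j+1}$ of length greater than $2\|I_j\|$ with an endpoint in the core of $I_j$. After $k=O(\lambda)$ steps we reach a stable $I_k$. By maximality, its core meets the core of some $I_{k+1}$ in the family $\mathcal M_\ell$ of its size. This segment ends the chain.

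Summing the claim along the chain gives $|u_{I_j}-u_{I_{k+1}}|\lesssim W/\|I_j\|$. So the projection of each $I_j$ orthogonal to $I_{k+1}$ has length $O(W)$. Consecutive segments are within $2W$ of each other. Hence the whole chain lies within $O(\lambda W)$ of the line through $I_{k+1}$ in direction $u_{I_{k+1}}$.

Fix a final segment $I$, and consider all points $x$ whose chains end in $I$. Choose two of them with $\langle x,u_I\rangle$ within $W$ of its infimum and supremum. The projections of their two chains onto the line of $I$ join these two values, with gaps of length at most $2W$. Every point under consideration is therefore within $O(\lambda W)$ of one of these $O(\lambda)$ segments. □

## 4 Algorithm GAP-INTEGRATE

**1.** Sample one point of $D$, and let $S$ consist of that point.

**2.** While $G(S)>\epsilon\sqrt{|S|}$, sample a point from the density $(HI-LO)/G(S)$ and add it to $S$.

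**3.** Keep $S$ fixed, and sample $n=|S|$ independent points $z_1,\dots,z_n$ from the same density.

**4.** Output
$$\int_DLO+\frac{G(S)}n\sum_{i=1}^n\frac{f(z_i)-LO(z_i)}{HI(z_i)-LO(z_i)}.$$

The density exists because $HI=LO$ only on segments joining samples, and $d\ge2$. The output is unbiased. Each fraction in the sum lies in $[0,1]$, so, given $S$, the variance is at most $G^2/(4n)\le\epsilon^2/4$. Chebyshev's inequality shows that the algorithm is correct.

**Proposition 6** *Let $0<W\le1$ and $\nu=N(W)\log(2/W)$. The expected number of samples is*
$$O\Bigl(\nu\log(1/\epsilon)+\bigl((\nu W^d)^{d+1}\epsilon^{-d}\bigr)^{2/(d+2)}\Bigr).$$

**Proof:** Let $\Phi(w)$ be the sum of the integrals $\int_DH_w$ for $f$ and for $-f$. Since $N$ is nonincreasing, Proposition 4 gives a constant $C\ge1$ with
$$\Phi(w)\le C\nu w\max(w,W)^d\qquad(0<w\le1).$$
Let Step 2 run forever. The gap starts at no more than 2 and never increases. Suppose that it is now at most $g\le2$. Choose $w\le1$ so that the displayed bound equals $g/8$.

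Fix $x$ and put $h=H_w(x)$. As long as $(HI-f)(x)\ge h$, the triangle inequality for slack gives $HI-f\ge\varphi_{x,h}$ everywhere. By (3), the next sample then lands in the support of this bump with probability at least $c_1w^{d+1}/g$. Such a sample makes $(HI-f)(x)<h$.

The same argument applies to $f-LO$. Integrating over $x$, the expected gap after $\lceil3g/(c_1w^{d+1})\rceil$ further samples is at most $\Phi(w)+g\exp(-3)\le g/4$. So each such block of samples brings the gap to at most $g/2$ with probability at least $1/2$. The expected time to get there is
$$O(g/w^{d+1})=O\bigl(\nu+(\nu W^d)^{d+1}g^{-d}\bigr).$$

Summing over halvings, we reach any gap $g_*\ge\epsilon$ in expected time $O(\nu\log(1/\epsilon)+(\nu W^d)^{d+1}g_*^{-d})$. The loop stops after at most $\lceil g_*^2/\epsilon^2\rceil$ more samples. Take $g_*=\max\{\epsilon,((\nu W^d)^{d+1}\epsilon^2)^{1/(d+2)}\}$. Step 3 doubles the count. □

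## 5 Performance Analysis

**Theorem 1** *Let $D\subset\mathbb R^d$ be a convex body, with $d\ge2$. On every instance,* GAP-INTEGRATE *takes $\tilde O(\mathrm{ROPT}^\alpha\epsilon^{-\beta})$ samples in expectation. Moreover $\epsilon^{-a/(a+2)}=\tilde O(\mathrm{ROPT})$, so the expected number of samples is $\tilde O(\mathrm{ROPT}^{\gamma_d})$.*

We must bound $|\mathcal M_\ell|$ in terms of $R$. Each stable segment carries a bump of integral $\gtrsim W^{d+1}$. The difficulty is that many segments may issue from one point, so that a single sample detects all their bumps.

The proof uses four lemmas. The first describes how supports can meet. The second chooses a good end of each segment, and the third shows that few segments share a good end. The fourth assembles disjoint alternatives to $f$.

Let $x$ be in the core of $I\in\mathcal M_\ell$. Then
$$\sigma(y,x)\le W^2/(4\ell)\quad\Longrightarrow\quad|x-y|<4\ell.\tag{6}$$
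Otherwise the subsegment of $[y,x]$ of length $4\ell$ ending at $x$ would be tight, contrary to stability.

In Lemmas 1–3 we assume $\ell\ge32W$. Segments $I=[s,t]$ and $I'=[s',t']$ belong to $\mathcal M_\ell$ and have directions $u$ and $u'$. Say that $y$ *feeds* $I$ if $y=s$, or if $\sigma(y,x)\le W^2/(4\ell)$ for some $x$ in the core of $I$. Every such $y$ satisfies
$$\sigma(y,t)\le\frac{14W^2}\ell,\qquad\frac\ell{12}\le f(t)-f(y)\lesssim\ell,\qquad t-y=(f(t)-f(y))\,u+O(W).\tag{7}$$
This is clear for $y=s$. Otherwise, (5) gives $\sigma(y,x)+\sigma(x,t)\le14W^2/\ell$. This sum bounds both $\sigma(y,t)$ and $e(y,x,t)$, and it equals $|x-y|+|t-x|-(f(t)-f(y))$. Proposition 1(2) and (6) then give $x-y=|x-y|u+O(W)$, and (7) follows.

For a constant $A$, define the *reach* of a point $p$ by
$$F(p)=\max\bigl(\{W\}\cup\{|p-q|:\ q\in D,\ |p-q|\le\ell,\ |p-q|\,\sigma(q,p)\le AW^2\}\bigr).$$

**Lemma 1** *The constant $A$ can be chosen so that the following holds, also when $I=I'$. Suppose that $p$ feeds $I$, that $p'$ feeds $I'$, that $y$ feeds both, and that $f(p')\le f(p)\le f(y)$. Then*
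$$p-p'=(f(p)-f(p'))\,u'+O(W),\qquad|p-p'|\lesssim F(p),\qquad|u-u'|\lesssim W/F(p).$$

**Proof:** We start with a claim. *If $0<r\lesssim\ell$, $\sigma(q,t)\lesssim W^2/r$, and $y-q=r'u+O(W)$ for some $r'\ge r$, then $|u-u'|\lesssim W/r$.*

We may assume that $r/W$ is large, so that $|y-q|\asymp r'$. The vectors $y-q$ and $t-y$ have directions $u+O(W/r')$ and $u+O(W/\ell)$. Proposition 1 gives $\sigma(q,y)\le\sigma(q,t)+e(q,y,t)\lesssim W^2/r$. Hence
$$e(q,y,t')\le\sigma(q,y)+\sigma(y,t')\lesssim W^2/r.$$
Both $y-q$ and $t'-y$ have length $\gtrsim r$, so their directions differ by $O(W/r)$. The second direction is $u'+O(W/\ell)$, and the claim follows.

Put $r=f(y)-f(p)$. By (7), $y-p=ru+O(W)$. If $r>0$, apply the claim with $q=p$. In all cases we get $y-p=ru'+O(W)$. Together with (7) for $I'$, this gives the first assertion. It also shows that $t'-p$ has length $\asymp\ell$ and direction $u'+O(W/\ell)$, and that $|p-p'|\lesssim\ell$. For $p\ne p'$, Proposition 1 now yields
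$$\sigma(p',p)\le\sigma(p',t')+e(p',p,t')\le AW^2/|p-p'|$$
for some constant $A$. We fix this $A$; the reach has not been used so far. If $|p-p'|\le\ell$, then $|p-p'|\le F(p)$. Otherwise a subsegment of length $\ell$ shows that $F(p)=\ell$. This proves the second assertion.

The third is trivial if $F(p)=W$. Otherwise let $q$ attain the reach. Both $\sigma(q,t)$ and $e(q,p,t)$ are at most $\sigma(q,p)+\sigma(p,t)\lesssim W^2/F(p)$. By Proposition 1(2), $p-q=F(p)u+O(W)$. Thus $y-q=(F(p)+f(y)-f(p))u+O(W)$, and the claim applies with $r=F(p)$. □

**Lemma 2** *Let $\eta>0$ be a sufficiently small constant, and put $h=\eta^2W^2/\ell$. For each $I\in\mathcal M_\ell$, the following holds for at least one of $f$ and $-f$. There is a point $x_I$ in the core such that $\varphi_{x_I,h}$ has integral $\gtrsim W^{d+1}$ over the core. There is also a minimizer $p_I$ of $f$ on $\{y:\sigma(y,x_I)\le h\}$ such that either*

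*(i) $F(p_I)\ge\eta\ell$; or*

*(ii) $F(p_I)<\eta\ell$, and there are points $p_0,\dots,p_{d-1}$ feeding $I$, with $f(p_j)\le f(p_I)$, such that the matrix with columns $\pi(p_j-p_0)$ has at least $a$ singular values $\ge\rho W/4$. Here $\pi$ is the orthogonal projection onto $u^\perp$.*

**Proof:** Only the constant in the bound on the integral will depend on $\eta$. Let $n_0=0$, and let $n_1,\dots,n_{d-1}$ be an orthonormal basis of $u^\perp$. With $I^\circ$ the middle third of $I$, consider the parallel segments
$$J_j=(1-W/2)I^\circ+(W/2)(o+\rho n_j),\qquad0\le j\le d-1.$$
They lie in $D$, within $W/2$ of $I^\circ$, and have length $\asymp\ell$. If $J_j$ runs from $y$ to $z$ in direction $u$, then $\sigma(y,z)\le\sigma(s,z)+e(s,y,z)\lesssim W^2/\ell$.

Cut each $J_j$ into the same number, $O(\eta^{-2})$, of equal pieces. By additivity of slack, there is a position at which all $d$ pieces have slack at most $h/3$. Let $x_j$ be their midpoints, so that $x_j-x_0=\rho Wn_j/2$. Proposition 2 applies to half of each piece, with $\eta^2W\lesssim w\le\eta W\le W/2$. It gives the required integral at every $x_j$, for both $f$ and $-f$.

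Let $p_j$ minimize $f$ on $\{y:\sigma(y,x_j)\le h\}$, and let $q_j$ maximize $f$ on $\{y:\sigma(x_j,y)\le h\}$. Our candidate for $f$ is the pair $(x_i,p_i)$ with $f(p_i)$ largest. Our candidate for $-f$ is the pair $(x_k,q_k)$ with $f(q_k)$ smallest. If either satisfies (i), we are done. Assume that neither does; in particular, $W<\eta\ell$.

Apply Lemma 1 with $I'=I$ and $y=p=p_i$. Taking $p'=p_j$ gives $|p_j-p_i|\lesssim\eta\ell$. Taking $p'=s$ when $f(s)\le f(p_i)$ shows that in all cases $f(p_i)\le f(s)+O(\eta\ell)$. The symmetric statements hold for the $q_j$. For small $\eta$, it follows that $|q_j-p_j|\ge f(q_j)-f(p_j)\ge\ell/2$.

Since $e(p_j,x_j,q_j)\le2h$, Proposition 1(3) and (6) give numbers $\tau_j\in[0,1]$ with
$$x_j=(1-\tau_j)p_j+\tau_jq_j+O(\eta W).$$
The points $x_j,p_j,q_j$ vary with $j$ by $O(\eta\ell)$, so $\tau_j=\tau_0+O(\eta)$. By (7) for $f$ and $-f$, we have $\pi(q_j-p_j)=O(W)$. Projecting and subtracting, we obtain
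$$\tfrac12\rho Wn_j=(1-\tau_0)\,\pi(p_j-p_0)+\tau_0\,\pi(q_j-q_0)+O(\eta W).$$

Let $P$ and $Q$ be the matrices with columns $\pi(p_j-p_0)$ and $\pi(q_j-q_0)$, for $1\le j\le d-1$. Suppose that each has at most $a-1$ singular values $\ge\rho W/4$. Since $2(a-1)<d-1$, some unit vector $z$ then has $|Pz|,|Qz|\le\rho W/4$. For small $\eta$ this contradicts the last display. So one candidate satisfies (ii). □

Fix $F=2^jW$. Consider the segments for which Lemma 2 holds for $f$ itself, with $F\le F(p_I)<2F$. Choose a maximal $W/F$-separated set of unit vectors. For each vector $v$ in it, tile $\mathbb R^d$ by boxes of length $F$ along $v$ and width $W$ in the other directions.

The *label* of $I$ consists of the vector $v$ nearest to $u_I$ and the box of its tiling that contains $p_I$. Two labels are *adjacent* if they belong to segments whose bumps have intersecting supports.

**Lemma 3** *For a sufficiently small constant $\eta$, each label is adjacent to $O(1)$ labels and belongs to $O((\ell/W)^b)$ segments.*

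**Proof:** Call a vector *$v$-short* if it has the form $O(F)v+O(W)$. Up to constants, this notion is unchanged when $v$ moves by $O(W/F)$.

If the supports for $I$ and $I'$ share a point $y$, then $y$ feeds both segments and $f(p_I),f(p_{I'})\le f(y)$. By Lemma 1, $|u-u'|\lesssim W/F$ and $p_I-p_{I'}$ is $u$-short. Given the label of $I$, this leaves $O(1)$ vectors and $O(1)$ boxes for $I'$.

Now fix a label, with vector $v$. Consider segments with this label whose directions lie in one ball of radius $O(W/\ell)$. By (7), their cores lie in a common cylinder of radius $O(W)$ and length $O(\ell)$. The cores are disjoint, so there are $O(1)$ such segments. It therefore suffices to cover the directions by $O((\ell/W)^b)$ balls of this radius. If some segment with this label satisfies (i), then $F\gtrsim\ell$ and one ball suffices. So assume that all satisfy (ii), whence $F<\eta\ell$.

Take two of the segments, with points $p_j$ and $p'_k$ from (ii). By Lemma 1, $p_j-p_I$ and $p'_k-p_{I'}$ are $v$-short. Hence so is $p_j-p'_k$, with constants independent of $\eta$. Let $p$ be either $p_j$ or $p'_k$. By (7), $\langle t-p,u\rangle\ge\ell/12-O(F)\ge\ell/24$, and the orthogonal component of $t-p$ is $O(W)$. Thus
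$$|t-p|=\langle t-p,u\rangle+O(W^2/\ell),$$
and likewise for $t'$ and $u'$. Also, by (7) and nonnegativity of slack,
$$\sigma(p_j,t)+\sigma(p'_k,t')-\sigma(p'_k,t)-\sigma(p_j,t')\le28W^2/\ell.$$
The values of $f$ cancel on the left. Writing $\Delta=u'-u$, we get
$$\langle\Delta,\ p_j-p'_k\rangle\le O(W^2/\ell)\qquad\text{for all }j,k.\tag{8}$$

Let $\xi>0$ be a small constant. Split the segments with our label into $O_\xi(1)$ classes with two properties. Directions within a class differ by at most $\xi W/F$. For each $j$, the points $p_j$ within a class differ by at most $\xi F$ along $v$ and at most $\xi W$ orthogonally to $v$.

Suppose that $I$ and $I'$ are in one class, and let stars refer to a fixed member of that class. Since $\Delta$ is orthogonal to $u+u'$,
$$|\langle\Delta,u^*\rangle|\le\xi|\Delta|W/F\le\xi|\Delta|.$$
Replacing $p_j-p'_k$ by $\pi^*(p_j^*-p_k^*)$ changes that vector by $O(F)u^*+O(\xi W)$. So it changes the left side of (8) by $O(\xi W|\Delta|)$. The index pairs $(j,0)$ and $(0,j)$ now give
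$$|\langle\Delta,\pi^*(p_j^*-p_0^*)\rangle|\lesssim W^2/\ell+\xi W|\Delta|.$$
By (ii), the projection of $\Delta$ onto a fixed $a$-dimensional subspace $V\subseteq(u^*)^\perp$ therefore has length $O(W/\ell+\xi|\Delta|)$.

The orthogonal complement $Z$ of $V+\mathbb Ru^*$ has dimension $d-1-a=b$. Let $\pi_Z$ be the projection onto it. For small $\xi$, we conclude that
$$|\Delta|\lesssim|\pi_Z\Delta|+W/\ell.$$
A cover of the unit ball of $Z$ by $O((\ell/W)^b)$ balls of radius $W/\ell$ thus gives the required cover of the directions in the class. □

**Lemma 4** *For every $\ell$, we have $|\mathcal M_\ell|\lesssim\lambda R\bigl(\epsilon W^{-d-1}+(\ell/W)^b\bigr)$.*

**Proof:** Suppose first that $\ell\ge32W$. There are two signs and $O(\lambda)$ values of $F$. Keep the segments with the most frequent choice. We may take the sign to be positive, since $f$ and $-f$ have the same ROPT.

If $\ell<32W$, use instead the bump of height $h=W/64$ at the midpoint $x_I$ of each segment, and give each segment its own label. This bump has integral $\gtrsim W^{d+1}$ over the core. By (6) and disjointness of the cores, each label is adjacent to $O(1)$ others.

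In both cases, color the labels with $O(1)$ colors so that distinct adjacent labels have different colors. Keep the color with the most segments. We have kept $\gtrsim|\mathcal M_\ell|/\lambda$ segments, in groups of size at most $m=O((\ell/W)^b)$. Bumps from different groups have disjoint supports.

For a set $\mathcal B$ of these segments, the function $f+\max_{I\in\mathcal B}\varphi_{x_I,h}$ is 1-Lipschitz. Since the cores are disjoint, its integral exceeds $\int f$ by at least $c|\mathcal B|W^{d+1}$, for a constant $c>0$. Put $k=2\epsilon/(cW^{d+1})$. Greedily merge whole groups into sets of size in $(k,k+m]$, leaving at most $k$ segments unused. Proposition 3(1) allows at most $3R$ such sets. So we kept at most $(3R+1)(k+m)\le6R(k+m)$ segments. □

**Proof of Theorem 1:** We use values of $W$ with $\epsilon\lesssim W\lesssim\epsilon^{1/(d+1)}$. For these, $\lambda=O(\log(1/\epsilon))$ and $C_1\lambda W\le1$. By (1), Proposition 5 and Lemma 4,
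$$(\lambda W)^{1-d}\lesssim N(C_1\lambda W)=\tilde O(R\epsilon W^{-d-1}+RW^{-b}).$$
Taking $W=\epsilon^{1/(a+2)}$ makes the last two terms equal. It gives $\epsilon^{-a/(a+2)}=\tilde O(R)$, and hence $R^\alpha\epsilon^{-\beta}=\tilde O(R^{\gamma_d})$.

Next, (4) says that $\ell/W\lesssim1/(|\mathcal M_\ell|W^d)$. If the second term dominates in Lemma 4, then $|\mathcal M_\ell|^{b+1}\lesssim\lambda RW^{-bd}$. Therefore
$$N(C_1\lambda W)=\tilde O\bigl(R\epsilon W^{-d-1}+(RW^{-bd})^{1/(b+1)}\bigr).$$
Choose $W$ so that these two terms have a common value $n$. Direct computation gives
$$W^{d+b+1}=R^b\epsilon^{b+1},\qquad n=R\epsilon W^{-d-1},\qquad(nR^d)^{2/(d+2)}=R^\alpha\epsilon^{-\beta}.\tag{9}$$
By (2), this $W$ is in the permitted range. Proposition 6, at scale $C_1\lambda W$, bounds the cost by $\tilde O(n+(nR^d)^{2/(d+2)})$. The second term is $\tilde O(R^{\gamma_d})=\tilde O(R^2)$, so $n=\tilde O(R^2)$. It follows that $n=\tilde O((nR^d)^{2/(d+2)})$, and (9) completes the proof. □

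## 6 Randomized Lower Bounds

The hard instances are small perturbations of functions whose rays have few endpoints. When convenient we drop the normalization of the diameter, which affects only constants.

**Definition 5** *Let $\ell,\theta\in(0,1]$ and $\Lambda=\log(2/(\ell\theta))$. A 1-Lipschitz function $f_0$ on $D$ is* $(\ell,\theta)$-focal *if the following hold, with constants independent of $\ell$ and $\theta$:*

1. *$|f_0|\lesssim\ell$.*
2. *Some set of $O(\ell^{-d}\theta^{-a})$ samples has gap $O(\ell\theta^2\Lambda)$.*
3. *There are $\asymp\ell^{-d}$ disjoint balls of radius $\asymp\ell$ in $D$, on each of which $f_0$ is a copy of one fixed smooth function $\phi$ with $|\nabla\phi|=1$.*

*A copy may involve an isometry of the argument, an additive constant, and a common rescaling of arguments and values.*

**Lemma 5** *Suppose that $D$ has an $(\ell,\theta)$-focal function. Put $K=\ell^{-d}\theta^{-a}$ and $\epsilon=c_0\ell^{d+1}\theta^{a+2}$, for a suitable small constant $c_0$. There is a finite family of functions, each with $\mathrm{ROPT}=O(K\log(1/\epsilon))$, such that every correct algorithm takes $\Omega(K^\alpha\epsilon^{-\beta})$ samples in expectation on some member.*

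**Proof:** Define $k\ge1$ by $k^{d+2}=\ell^{-d}\theta^{b-a}$. In a fixed patch of the domain of $\phi$, choose smooth coordinates $(\phi,\zeta_1,\dots,\zeta_{d-1})$ with each $\zeta_i$ constant along gradient lines. Then $\nabla\zeta_i\perp\nabla\phi$.

Cut a coordinate cube into boxes with side $\asymp1/k$ in $\phi$ and sides $\asymp\theta/k$ in the $\zeta_i$. In each box place a rescaled copy of a fixed nonnegative smooth cutoff, of height $c\theta^2/k$. For small $c$, its gradient has component at most $\theta^2/4$ along $\nabla\phi$ and at most $\theta/4$ orthogonally.

Transfer these functions to all the balls, and reduce their heights by bounded factors to equalize their integrals. We obtain $M$ functions $\psi_i$ with disjoint supports and common integral $\mu$, where
$$M\asymp\ell^{-d}\theta^{1-d}k^d,\qquad\mu\asymp(\ell\theta/k)^{d+1},\qquad\mu\sqrt M\asymp\ell^{d+1}\theta^{a+2}.$$
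The family consists of all functions $(1-\theta^2/2)f_0+\sum_i\pm\psi_i$. They are 1-Lipschitz because $(1-\theta^2/4)^2+\theta^2/16\le1$. They lie within $O(\ell\theta^2)$ of $f_0$, so the samples of Definition 5 still have gap $O(\ell\theta^2\Lambda)$. Proposition 3(2) gives $\mathrm{ROPT}=O(K\Lambda)$.

Choose $c_0$ so that $\epsilon\le\mu\sqrt M/6$, and choose the signs uniformly at random. Suppose that an algorithm has average cost at most $M/20$. With probability at least $0.9$, it leaves at least $M/2$ supports unsampled. Given such a run, the unseen signs are independent and uniform. Their sum takes any one value with probability at most $\min(1/2,\sqrt{2/M})$.

An answer is correct for at most $\lfloor\epsilon/\mu\rfloor+1$ values of that sum. This number is 1 if $\epsilon<\mu$, and at most $2\epsilon/\mu$ otherwise. In both cases the conditional probability of success is at most $1/2$. The overall probability is at most $0.55<2/3$. So every correct algorithm has average cost $\Omega(M)$.

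Finally, $W=\ell\theta$ and $n=\ell^{-d}\theta^{1-d}$ satisfy the first two relations in (9) up to constants, with $K$ in place of $R$. Also $k^{d+2}=K^2/n$. Hence $M\asymp nk^d=(nK^d)^{2/(d+2)}\asymp K^\alpha\epsilon^{-\beta}$. □

For $d\ge3$, define the convex body
$$D_d=\{(y,z)\in\mathbb R^{a+1}\times\mathbb R^b:\ |y|+|z|\le1\}.$$

**Lemma 6** *Focal functions exist on $D_d$ for $\ell=1$ and every $\theta$. They exist for every $\ell$ and $\theta$ on each planar convex body and on the three-dimensional cube.*

**Proof:** *The body $D_d$.* Let $\Sigma_1=\{|y|=1,\ z=0\}$ and $\Sigma_2=\{y=0,\ |z|\le1\}$, and let $f_0$ be the distance to $\Sigma_1$. Properties 1 and 3 are clear. The segments from $\Sigma_1$ to $\Sigma_2$ fill $D_d$, and all have zero slack.

Sample $\theta$-nets of both sets, which takes $O(\theta^{-a})$ points. Every $x$ is within $\theta$ of a segment joining the two nets. By Proposition 1,
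$$(HI-LO)(x)\le2\theta^2/\operatorname{dist}(x,\Sigma_1\cup\Sigma_2).$$
Both sets have codimension at least 2, so the gap is $O(\theta^2)$.

*The plane.* Take $f_0(x)=\operatorname{dist}(x_1,2\ell\mathbb Z)$ and $W=\ell\theta$. Draw horizontal chords of $D$ at spacing $\rho W$, and cut them where $x_1\in\ell\mathbb Z$. This gives $O(\ell^{-2}\theta^{-1})$ segments of zero slack whose $W$-neighborhoods cover $D$. Sample their endpoints. By Proposition 4, the gap is $O(\ell\theta^2\Lambda)$.

*The cube.* It suffices to treat $[-1,1]^3$ with $\ell=1$. For other $\ell$, put scaled copies in $\lceil1/\ell\rceil^3$ subcubes, reflecting across common faces.

We use two facts about the Apollonian packing of a curvilinear triangle bounded by three mutually tangent circles, one of which may be a line. Its disks exhaust the area [12]. Their radii satisfy $\sum r^p<\infty$ for every $p>1.314534$ [8]. What matters below is that this threshold is less than $4/3$.

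Project a face radially onto the unit sphere, and remove the inscribed cap. Consider one of the four remaining corners. Stereographic projection from the antipode of its vertex turns it into the part of a wedge between the apex and an inscribed disk. Insert a geometric sequence of successively tangent inscribed disks. What remains is two geometric sequences of similar curvilinear triangles, which we fill with Apollonian packings.

Doing this for all faces gives disjoint open caps of full total measure. Their radii satisfy $\sum r_i^{4/3}\log(2/r_i)<\infty$. The part $C_i$ of the cube over the $i$th closed cap is a cone with apex 0 and an elliptical base. The appendix constructs a 1-Lipschitz function $g_i$ on $C_i$ with these properties:

- It equals $-|x|$ on the lateral surface.
- For each $n\ge1$, some $O(n\log(2/r_i))$ samples have gap $O(r_i^4n^{-2}\log(2/r_i))$ over $C_i$.
- For the inscribed caps, it is the distance to the base circle plus a constant.

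Put $\delta=\theta^{3/4}/2$. Let $f_0=g_i$ on the finitely many cones with $r_i\ge\delta$, and let $f_0=-|x|$ elsewhere. The pieces agree on their interfaces, so $f_0$ is 1-Lipschitz. The inscribed caps are always used, which gives property 3.

On each cone that is used, take $n=(r_i/\delta)^{4/3}$. Summing gives $O(\delta^{-4/3})=O(1/\theta)$ samples and gap $O(\delta^{8/3})=O(\theta^2)$.

Let $E$ be the part of the cube's boundary outside the bases of these cones. Its $\delta$-neighborhood in the boundary has area
$$\lesssim\sum_{r_i<\delta}r_i^2+\sum_{r_i\ge\delta}\delta r_i\le\delta^{2/3}\sum_ir_i^{4/3}.$$
So $E$ has a $\delta$-net of $O(\delta^{-4/3})$ points. Sample this net and the origin. The segments from the net to the origin have zero slack, and their $\delta$-neighborhoods cover the rest of the cube. By Proposition 4, the gap there is $O(\delta^{8/3}\log(2/\delta))=O(\theta^2\Lambda)$. □

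**Theorem 2** *Suppose that either*

*(1) $d\ge3$, $D=D_d$ and $K=\epsilon^{-a/(a+2)}$; or*

*(2) $D$ is a planar convex body or the three-dimensional cube, and $\epsilon^{-a/(a+2)}\le K\le\epsilon^{-d/(d+1)}$.*

*Then there is a family of instances with $\mathrm{ROPT}=O(K\log(1/\epsilon))$ on which every correct algorithm has worst-case expected cost $\Omega(K^\alpha\epsilon^{-\beta})$.*

**Proof:** Put $\epsilon'=\epsilon/c_0$. After changing $K$ by a constant factor, the hypothesis holds with $\epsilon'$ in place of $\epsilon$. The equations of Lemma 5 have the solution
$$\theta^{2d-a}=K^{d+1}\epsilon'^{\,d},\qquad\ell^{-(2d-a)}=K^{a+2}\epsilon'^{\,a}.$$
Both $\theta$ and $\ell$ lie in $(0,1]$, and $\ell=1$ in the first case. Apply Lemmas 5 and 6. □

By Theorem 1 and inequality (2), the second case covers all possible values of ROPT, up to logarithmic factors. Taking $K=\epsilon^{-a/(a+2)}$ gives $K^\alpha\epsilon^{-\beta}=K^{\gamma_d}$, and hence the following.

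**Corollary 1** *For $d\ge2$, the least $\gamma$ such that every convex body in $\mathbb R^d$ admits a correct algorithm of cost $\tilde O(\mathrm{ROPT}^\gamma)$ is $\gamma_d$.*

## 7 Conclusion

Euclidean Lipschitz integration on convex bodies has a subquadratic adaptive guarantee in every even dimension. In odd dimensions $d\ge3$ the optimal exponent is 2, and for $d=3$ the cube already forces it.

We have not optimized the logarithmic factors. For $d\ge4$ our lower bound uses the body $D_d$, and we do not know whether the cube admits a smaller exponent. In those dimensions it also remains open whether the two-parameter bound is tight at intermediate values of ROPT.

## Appendix

**The Function on One Cone in Lemma 6.** Let $C$ be the cone over a cap of radius $r$. Radial projection of a face is bi-Lipschitz, so the base ellipse has semiaxes $A\ge B$, both $\asymp r$. Put $c=\sqrt{A^2-B^2}$. In coordinates centered at the base, the ellipse and its focal hyperbola are
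$$X(s)=(A\cos s,\ B\sin s,\ 0),\qquad Y(t)=(c\cosh t,\ 0,\ B\sinh t).$$
The apex of any circular cone through an ellipse lies on its focal hyperbola [11, §4]. So we may write the apex as $Y(t_0)$, where $B\sinh t_0=1$. Thus $t_0=O(\log(2/r))$. Expanding the square shows that
$$L(s,t):=|X(s)-Y(t)|=A\cosh t-c\cos s.$$

For $0\le t<t_0$, the line from the apex through $Y(t)$ meets the base plane at first coordinate $c\sinh(t_0-t)/(\sinh t_0-\sinh t)\in[0,c]$. Hence $Y(t)\in C$.

Every interior point $x$ of $C$ lies on a segment $[X(s),Y(t)]$. To see this, take the least $t\ge0$ for which $x$ is in the convex hull of the ellipse and $Y(t)$. Then $x$ is on the lateral surface of that hull. The parametrization $x=(1-\tau)X(s)+\tau Y(t)$ has Jacobian of absolute value
$$\tau(1-\tau)\,|\det(Y-X,X',Y')|=B^2\tau(1-\tau)L.$$

Define
$$g(x)=\min_s\bigl(|x-X(s)|-L(s,t_0)\bigr).$$
This function is 1-Lipschitz. By the triangle inequality it is at least $-|x-Y(t_0)|$, with equality on the lateral surface of $C$. For a circular base, it is the distance to the circle plus a constant. Up to a common additive constant, $g(X(s))=c\cos s$ and $g(Y(t))=A\cosh t$. So every segment $[X(s),Y(t)]$ has zero slack.

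Put $\mathcal A(x,y)=|x-y|^2-(g(x)-g(y))^2$. This is affine in $x$ along any segment of zero slack. It vanishes on the pairs $(X(s),Y(t))$, and
$$\mathcal A(X(s),X(s'))=2B^2(1-\cos(s-s')),\qquad\mathcal A(Y(t),Y(t'))=2B^2(\cosh(t-t')-1).$$

Sample both curves at parameter spacing at most $1/n$, including $s=\pi$ and $t=t_0$. This takes $O(n\log(2/r))$ points. Given $x=(1-\tau)X(s)+\tau Y(t)$, choose sampled parameters $s',t'$ within $1/n$ of $s,t$, with $\cos s'\le\cos s$ and $t'\ge t$. Both $\mathcal A(x,X(s'))$ and $\mathcal A(x,Y(t'))$ are then at most $2B^2/n^2$. Also
$$g(x)-g(X(s'))\ge\tau L,\qquad g(Y(t'))-g(x)\ge(1-\tau)L.$$
Factoring $\mathcal A$ as a difference of squares gives
$$(HI-LO)(x)\le\sigma(X(s'),x)+\sigma(x,Y(t'))\le\frac{B^2}{n^2\tau(1-\tau)L}.$$
Multiplying by the Jacobian and integrating, the gap over $C$ is at most $2\pi t_0B^4/n^2=O(r^4n^{-2}\log(2/r))$. □
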